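# The average estimation rate below the detection limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal of fixed length $L\ge3$ occurs many times, at unknown locations, in a record of length $N$ with white Gaussian noise of level $\sigma\ge1$. The occurrences are well separated, with geometrically distributed gaps. Autocorrelation analysis estimates the signal with squared error of order $\sigma^6/N$. We ask for the best rate when the signal is random. For a signal drawn uniformly from a spherical shell, we prove that the smallest mean squared error, up to shift, is within constant factors of
$$\min\Big\{1,\ \Big(\frac{\sigma^6}{N}\Big)^{3/2}+\frac{\sigma^5\log(e+\sigma)}{N}\Big\}$$
for all such $\sigma$ and all $N$. A weighted least-squares fit of three autocorrelations attains this bound without knowing the noise level or the number of occurrences. The odd power and the logarithm come from a heavy tail of the error, which we also determine. They are absent for images: for well-separated $L\times L$ images with $L\ge10$, with known noise level and number of occurrences, the average rate as $N\to\infty$ is $O(\sigma^4/N)$.

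## 1 Introduction

We study how accurately a short signal $x$ can be estimated from a long, noisy record in which it recurs at unknown places. The problem, now called multi-target detection, is an abstraction of spike sorting and of cryo-electron microscopy (cryo–EM) without particle picking. Bendory, Boumal, Leeb and Singer [1] showed that $x$ can be recovered from three autocorrelations of the record, even when the noise hides the individual occurrences. Their squared error scales as $\sigma^6/N$, and they expected this rate to be optimal.

In one dimension, the third-order autocorrelation has a peculiar role. The second-order autocorrelation is $\sigma$ times more accurate, and it already gives $L$ equations for the $L$ entries of $x$. For most signals, the third order only has to select one of finitely many solutions. However, a square system degenerates on a hypersurface, and a random signal falls near a hypersurface rather often. This suggests a question:

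*How accurately can a random signal be estimated below the detection limit?*

We answer it for one signal of fixed length $L\ge3$, uniformly distributed on the shell $1\le\|x\|\le2$, whose occurrences are well separated and have geometric gaps. Errors are measured up to shift. As $N\to\infty$, there are three different optimal rates.

| Criterion | Squared error |
|---|---|
| Almost every fixed signal (constants depend on the signal) | $\sigma^4/N$ |
| Average over the signal | $\sigma^5\log(e+\sigma)/N$ |
| Worst signal | $\sigma^6/N$ |

The middle row is our main result, and Theorem 4.3 extends it to every $N$. Between $N\approx\sigma^6$ and $N\approx\sigma^8/\log^2\sigma$, the average squared error falls like $N^{-3/2}$, faster than the parametric rate.

The mechanism is as follows. Let $\mu(x)$ be the smallest singular value of the derivative of the second-order autocorrelation. The second order locates $x$ to accuracy $\sigma^2/(\mu(x)\sqrt N)$, and the third order to accuracy $\sigma^3/\sqrt N$. The second order thus stops helping when $\mu(x)\le1/\sigma$. This has probability of order $(\log\sigma)/\sigma$, and multiplying by $\sigma^6/N$ gives the rate. The logarithm appears because two hypersurfaces of degenerate signals cross where the Fourier transform has a double zero at the Nyquist frequency. The term $N^{-3/2}$ comes from signals that lie close to another signal with exactly the same first two autocorrelations.

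Section 2 gives the model. Section 3 analyzes the autocorrelations and defines the estimator, and Section 4 derives the rates. Section 5 lists open questions, and Section 6 treats images.

## 2 Model and related literature

Let $L\ge3$, and let $x$ belong to $\mathcal X=\{x\in\mathbb R^L:1\le\|x\|\le2\}$. Signals are indexed from $0$ and padded with zeros. We observe
$$y[t]=(x*s)[t]+\sigma\xi[t],\qquad t=1,\dots,N,\tag{2.1}$$
where $\sigma\ge1$ and the $\xi[t]$ are independent standard Gaussians. The binary sequence $s$ is a stationary renewal process, independent of $x$ and $\xi$. Its consecutive ones are at distance $2L-1+j$ with probability $\lambda(1-\lambda)^j$, for $j\ge0$. Thus at least $L-1$ zeros separate any two occurrences, as in [1]. The expected number of occurrences is $\rho N$, where
$$\rho=\frac{\lambda}{1+(2L-2)\lambda}.$$

We assume $\lambda\in[\lambda_0,1-\lambda_0]$ for a known $\lambda_0>0$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $L$ and $\lambda_0$. They may change from line to line.

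A shift of $x$ can be absorbed into $s$. We therefore measure errors by
$$d(x,x')=\min_{k\in\mathbb Z}\|x-T^kx'\|,$$
where $T$ shifts a sequence one step to the right. We identify $x$ with the polynomial $x(z)=\sum_ix[i]z^i$, and write $\tilde x(z)=z^{L-1}x(1/z)$ for its reversal.

The model originates in [1, 2]. Lan et al. [3] allow arbitrary spacing and report squared errors proportional to $\sigma^6$ in experiments. Shalit et al. [4] weight the autocorrelations by the generalized method of moments. Balanov, Kreymer and Bendory [5] prove that $N\gg\sigma^6$ suffices for consistent estimation and conjecture the converse. Abraham et al. [6] use geometric gaps and compare the model with one that has independent observations. To our knowledge, the average error has not been determined before.

For independent observations of a group orbit, the divergence between two signals is governed by their moment differences, weighted by powers of $\sigma$ [7]. Fan et al. [8] show that, at a generic signal, the eigenvalues of the Fisher information are graded by the orders of the moments. Our weights, and the first row of the table, are what these results lead one to expect. The average depends instead on the neighborhood of the signals that a generic statement excludes.

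Gaps between pointwise and uniform rates are familiar for finite mixtures [9]. Closest in spirit to our question, Wen et al. [10] relate the Bayes error in locating point sources to the lower tail of the Fisher information under the prior.

## 3 Autocorrelation analysis

The first three aperiodic autocorrelations are
$$a^1_x=\sum_ix[i],\qquad a^2_x[\ell]=\sum_ix[i]x[i+\ell],\qquad a^3_x[\ell_1,\ell_2]=\sum_ix[i]x[i+\ell_1]x[i+\ell_2].$$
We first study how well they determine $x$, and then estimate them from the data.

### 3.1 The third-order autocorrelation

It is classical that $a^3_x$ determines $x$ up to shift [11]. The stability bound in [1] deteriorates as $x[0]x[L-1]\to0$. To average over $x$, we need a uniform bound.

**Proposition 3.1.** *For all $x,x'\in\mathcal X$, we have $d(x,x')\le C\|a^3_x-a^3_{x'}\|$.*

*Proof.* The generating function of $a^3_x$ is $x(z)x(u)x(1/(zu))$. If $a^3_x=a^3_{x'}$, then the rational function $g=x'/x$ satisfies $g(z)g(u)g(1/(zu))=1$. Logarithmic differentiation in $z$ shows that $z\,\partial_zg/g$ takes the same value at $z$ and at $1/(zu)$, so it is constant. Hence $g=bz^k$ with $b^3=1$, and $x'=T^kx$.

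Now suppose that $\|a^3_{x_n}-a^3_{x_n'}\|/d(x_n,x_n')\to0$. Along a subsequence, $x_n\to x$ and $x_n'\to T^kx$. The vectors $v_n=T^{-k}x_n'-x_n$ tend to zero, have a common finite support, and satisfy $\|v_n\|\ge d(x_n,x_n')$. Let $v$ be a limit point of $v_n/\|v_n\|$. The derivative of $a^3$ at $x$ in the direction $v$ vanishes, so $f=v/x$ satisfies
$$f(z)+f(u)+f(1/(zu))=0.$$
As before, $z\,\partial_zf$ is constant. The derivative of a rational function has no residues, so this constant is zero. Thus $f$ is constant, and the identity forces $f=0$. This contradicts $\|v\|=1$. □

### 3.2 The second-order autocorrelation

The signals that share $a^2_x$ are obtained, up to sign, by reversing factors of $x(z)$ [12]. We need to know how often this finite-to-one map is badly conditioned. Let $J_x$ be its derivative at $x$, so that $J_xv$ is the coefficient vector of $x\tilde v+\tilde xv$. Since $a^2$ is quadratic,
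$$a^2_{x+v}-a^2_x=J_{x+v/2}\,v.\tag{3.1}$$
Define
$$\mu(x)=\min_{\|v\|=1}\|J_xv\|,\qquad \varphi(\delta)=\delta\log(e+1/\delta).$$
The function $\varphi$ is increasing, and $\varphi(k\delta)\le k\varphi(\delta)$ for $k\ge1$.

**Proposition 3.2.** *For every $\delta>0$, we have $\operatorname{vol}\{x\in\mathcal X:\mu(x)\le\delta\}\le C\varphi(\delta)$.*

*Proof.* See Appendix B. □

We combine the three orders in the discrepancy
$$\Delta(x,x')=\sigma|a^1_x-a^1_{x'}|+\sigma\|a^2_x-a^2_{x'}\|+\|a^3_x-a^3_{x'}\|.$$
For $\eta,t>0$, let $\Omega(\eta,t)$ be the set of $x\in\mathcal X$ for which some $x'\in\mathcal X$ has $\Delta(x,x')\le\eta$ and $d(x,x')>t$.

**Corollary 3.3.** *The set $\Omega(\eta,t)$ is empty if $t\ge C\eta$. In all cases,*
$$\operatorname{vol}\Omega(\eta,t)\le C\Big(\eta+\varphi\Big(\frac{\eta}{\sigma t}\Big)\Big).$$

*Proof.* Take $x,x'$ as in the definition. Proposition 3.1 gives $d(x,x')\le C\eta$, which proves the first claim. For the second, we may assume $\eta\le1$.

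If a nonzero shift attains $d(x,x')$, then $|x[0]|$ or $|x[L-1]|$ is at most $C\eta$. Such signals occupy volume at most $C\eta$.

Otherwise $v=x'-x$ satisfies $t<\|v\|\le C\eta$. By (3.1), $\mu(x+v/2)\le\delta:=\eta/(\sigma t)$. If also $\mu(x)\le\delta$, then $x$ is accounted for by Proposition 3.2. If not, the segment from $x$ to $x+v/2$ contains a zero of
$$w\mapsto\det(J_w^TJ_w-\delta^2I).$$
This polynomial has degree at most $2L$ and does not vanish at $w=0$. By Wongkew's theorem [13], for $r\le 1$, the points within distance $r$ of the zeros of a nonzero polynomial in a ball occupy volume $O(r)$. The constant depends only on the degree, the dimension and the radius of the ball. This case therefore contributes at most $C\eta$. □

### 3.3 Estimating the autocorrelations from the data

From now on, we write
$$\varepsilon=\sigma^3/\sqrt N.$$

**Proposition 3.4.** *Let $N\ge\max\{\sigma^6,4L\}$. There are statistics $\hat a^1,\hat a^2,\hat a^3,\hat\sigma$, computed without knowing $\sigma$ or $\lambda$, such that for all $x\in\mathcal X$ and $q\ge1$,*
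$$\mathbb E_x\Big(\sigma|\hat a^1-a^1_x|+\sigma\|\hat a^2-a^2_x\|+\|\hat a^3-a^3_x\|\Big)^q\le C_q\varepsilon^q.$$
*Moreover, $\sigma^2/2\le\hat\sigma^2\le6\sigma^2$ except with probability $C_qN^{-q}$.*

*Proof.* See Appendix A. □

Our estimator is a measurable global minimizer of a weighted least-squares (LS) cost:
$$\hat x\in\operatorname*{argmin}_{w\in\mathcal X}\ \hat\sigma^2|a^1_w-\hat a^1|^2+\hat\sigma^2\|a^2_w-\hat a^2\|^2+\|a^3_w-\hat a^3\|^2.\tag{3.2}$$
When $\hat\sigma^2$ is in the stated range, comparing the costs of $\hat x$ and $x$ bounds $\Delta(x,\hat x)$ by a constant times the error in Proposition 3.4. Otherwise we use $\Delta\le C\sigma$. Hence
$$\sup_{x\in\mathcal X}\mathbb E_x\,\Delta(x,\hat x)^q\le C_q\varepsilon^q.\tag{3.3}$$

The estimator differs from that of [1] in two ways. First, its weights grow with the noise level. Second, it uses second-order lags up to $2L$. When $\sigma$ and $\rho$ are unknown, the mean and the unbiased lags $1,\dots,L-1$ give only $L$ equations for the $L+1$ unknowns $(x,\rho)$. The longer lags close this gap.

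## 4 Estimation rates

### 4.1 Signals that the data cannot distinguish

Let $P_x$ be the law of the whole record, for given $\sigma$ and $\lambda$.

**Proposition 4.1.** *For all $x,x'\in\mathcal X$, $\sigma\ge1$ and $N\ge1$,*
$$\mathrm{KL}(P_x\|P_{x'})\le CN\Big(\frac{|a^1_x-a^1_{x'}|^2}{\sigma^2}+\frac{\|a^2_x-a^2_{x'}\|^2}{\sigma^4}+\frac{\|x-x'\|^2}{\sigma^6}\Big).$$

*Proof.* See Appendix C. □

We use this with the Bretagnolle–Huber inequality $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [14]. If $d(x_+,x_-)>2t$, it shows that every estimator $\check x$ satisfies
$$P_{x_+}\big(d(\check x,x_+)>t\big)+P_{x_-}\big(d(\check x,x_-)>t\big)\ge\tfrac12e^{-\mathrm{KL}(P_{x_+}\|P_{x_-})}.\tag{4.1}$$

### 4.2 A random signal

In this subsection $x$ is uniform on $\mathcal X$, and $\mathbb P$ and $\mathbb E$ include the draw of $x$. Infima range over all estimators, including those that know $\sigma$ and $\lambda$.

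**Theorem 4.2.** *There is $\varepsilon_0=\varepsilon_0(L,\lambda_0)>0$ such that, whenever $\varepsilon\le\varepsilon_0$ and $\varepsilon/\sigma\le t\le\varepsilon$,*
$$\inf_{\check x}\mathbb P\big(d(\check x,x)>t\big)\asymp\varepsilon+\varphi\Big(\frac{\varepsilon}{\sigma t}\Big).$$
*For $\varepsilon\le\varepsilon_0$ and every $t>0$, the estimator (3.2) satisfies*
$$\mathbb P\big(d(\hat x,x)>t\big)\le C\Big(\varepsilon+\varphi\Big(\frac{\varepsilon}{\sigma t}\Big)\Big)\min\Big\{1,\frac{\varepsilon^3}{t^3}\Big\}.\tag{4.2}$$

*Proof.* **Upper bound.** Proposition 3.4 applies when $\varepsilon_0$ is small. Let $k\ge0$ be the least integer with $\Delta(x,\hat x)\le2^k\varepsilon$. By (3.3) with $q=4$, each value of $k$ has conditional probability at most $C2^{-4k}$ given $x$. If the error exceeds $t$, then $x\in\Omega(2^k\varepsilon,t)$. Corollary 3.3 therefore bounds the left side of (4.2) by
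$$C\sum_{k\ge0:\ C2^k\varepsilon>t}2^{-4k}\,2^k\Big(\varepsilon+\varphi\Big(\frac{\varepsilon}{\sigma t}\Big)\Big),$$
which gives (4.2).

**Coordinates near a double zero.** Put
$$p_0=(1+z)^2,\qquad p_1=1-z^2,\qquad p_2=(1-z)^2.$$
Reversal of quadratics fixes $p_0$ and $p_2$ and negates $p_1$. Also, $p_1^2=p_0p_2$. For a polynomial $w$ of degree at most $L-3$, define
$$\Psi(w,b_1,b_2)=wg,\qquad g=p_0+b_1p_1+b_2p_2.$$
Let $w_0$ be the positive multiple of $(2+z)^{L-3}$ with $\|w_0p_0\|=3/2$. The derivative of $\Psi$ at $(w_0,0,0)$ is
$$(\dot w,\dot b_1,\dot b_2)\mapsto\dot wp_0+w_0(\dot b_1p_1+\dot b_2p_2).$$
If this vanishes, then $p_0$ divides $\dot b_1p_1+\dot b_2p_2$, because $w_0(-1)\ne0$. The three quadratics are linearly independent, so $\dot b_1=\dot b_2=0$, and then $\dot w=0$.

Thus $\Psi$ is a bi-Lipschitz diffeomorphism from a small box centered at $(w_0,0,0)$ into $\mathcal X$. Both end entries of $w_0p_0$ are nonzero, so we can shrink the box until $d$ is the Euclidean distance on its image. Let $\mathcal B$ be the concentric box of half the size.

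Suppose that $\mathcal U\subset\mathcal B$, and that two volume-preserving affine maps send $\mathcal U$ into the larger box. Compose them with $\Psi$ to obtain pairs $x_\pm$ indexed by $\mathcal U$. If every pair has $d(x_+,x_-)>2t$ and divergence at most $C$, then integrating (4.1) over $\mathcal U$ and changing variables gives
$$\mathbb P\big(d(\check x,x)>t\big)\ge c\operatorname{vol}\mathcal U.\tag{4.3}$$
We apply this twice. Below, $C_1$ is a constant large enough to ensure the separation, and $\varepsilon_0$ is then chosen small enough to keep all parameters in the required boxes.

**Pairs with equal second order.** Take $x_\pm=\Psi(w,\pm b_1,b_2)$ on
$$\mathcal U=\mathcal B\cap\{C_1\varepsilon\le b_1\le2C_1\varepsilon\}.$$
The two signals differ by reversing the factor $g$, so they share $a^1$ and $a^2$. Their distance exceeds $2\varepsilon\ge2t$ and is at most $C\varepsilon$. Proposition 4.1 bounds their divergence by $CN\varepsilon^2/\sigma^6=C$. Hence (4.3) gives the lower bound $c\varepsilon$.

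**Pairs with nearly equal second order.** Put $\tau=C_1t$ and $h=p_1+b_1p_2$. Take
$$x_\pm=\Psi(w,\ b_1\pm\tau,\ b_2\pm\tau b_1)=w(g\pm\tau h)$$
on $\mathcal U=\mathcal B\cap\{|b_1b_2|\le\varepsilon/(\sigma t)\}$. These signals share $a^1$, since $h(1)=0$. Furthermore,
$$g\tilde h+\tilde gh=2\big((p_0+b_2p_2)b_1p_2-b_1p_1^2\big)=2b_1b_2\,p_2^2.$$
Consequently,
$$\|a^2_{x_+}-a^2_{x_-}\|\le C\tau|b_1b_2|\le C\varepsilon/\sigma,\qquad 2t<\|x_+-x_-\|\le C\varepsilon.$$
Proposition 4.1 again bounds the divergence by a constant. In a fixed square centered at the origin, the region $|b_1b_2|\le\delta$ has area of order $\varphi(\delta)$ for $\delta\le1$. So (4.3) gives the lower bound $c\,\varphi(\varepsilon/(\sigma t))$. □

We can now state the main result.

**Theorem 4.3.** *In the model (2.1), with $L\ge3$ and $x$ uniform on $\mathcal X$, for all $\sigma\ge1$ and $N\ge1$,*
$$\inf_{\check x}\mathbb E\,d(\check x,x)^2\asymp\min\Big\{1,\ \Big(\frac{\sigma^6}{N}\Big)^{3/2}+\frac{\sigma^5\log(e+\sigma)}{N}\Big\}.$$
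*For $N\ge4L$, the estimator (3.2) attains this order.*

*Proof.* The sum inside the braces equals $\varepsilon^2(\varepsilon+\varphi(1/\sigma))$. Suppose that $\varepsilon\le\varepsilon_0$. The lower bound follows from Theorem 4.2 at $t=\varepsilon$. For the upper bound, multiply (4.2) by $2t$ and integrate:
$$\mathbb E\,d(\hat x,x)^2\le C\int_0^\varepsilon\Big(t\varepsilon+\frac\varepsilon\sigma\log(e+\sigma)\Big)dt+C\big(\varepsilon+\varphi(1/\sigma)\big)\int_\varepsilon^\infty\frac{\varepsilon^3}{t^2}\,dt.$$
Both terms have the required order.

If $\varepsilon>\varepsilon_0$, the claimed order is constant. Any estimator with values in $\mathcal X$ has error at most $4$. The optimal risk is nonincreasing in $N$, so the lower bound follows from the least $N$ for which $\varepsilon\le\varepsilon_0$. □

Both theorems extend to any prior on $\mathcal X$ whose density is bounded above and below by positive constants. The worst-case risk is of order $\min\{1,\sigma^6/N\}$: Proposition 3.1 and (3.3) give the upper bound, and a single pair with equal second order gives the lower bound. The expectation in [1] is thus correct in the minimax sense.

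### 4.3 A fixed signal

Define $\kappa(x)=\min\{\|J_xv\|:\|v\|=1,\ a^1_v=0\}$.

**Proposition 4.4.** *Fix $\sigma\ge1$ and an interior point $x$ of $\mathcal X$ with $x[0]x[L-1]\ne0$. For all sufficiently large $N$,*
$$\inf_{\check x}\sup_{\|x'-x\|\le\varepsilon}\mathbb E_{x'}\,d(\check x,x')^2\asymp\frac{\sigma^6}{N(1+\sigma\kappa(x))^2},$$
*and (3.2) attains this order.*

*Proof.* For the lower bound, let $v$ attain $\kappa(x)$ and put $\tau=\varepsilon/(1+\sigma\kappa(x))$. The signals $x$ and $x+\tau v$ share $a^1$, and their second-order autocorrelations differ by at most $\tau\kappa(x)+C\tau^2$. For large $N$ their distance is $\tau$, and Proposition 4.1 bounds their divergence by $C$. Now apply (4.1).

For the upper bound, write $\Delta=\Delta(x',\hat x)$ and $v=\hat x-x'$. Fix a small $\eta\le1/\sigma$, depending on $x$. By (3.3), the event $\Delta>\eta$ has probability $o(1/N)$. Off this event, Proposition 3.1 shows that the best shift is zero and that $\|v\|\le C\Delta$. Subtracting the mean from $v$ and using (3.1), we also get
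$$\sigma\kappa(x')\|v\|\le C\sigma\big(|a^1_v|+\|J_{x'}v\|\big)\le C\Delta+C\sigma\|v\|^2\le C\Delta.$$
Thus $\|v\|\le C\Delta/(1+\sigma\kappa(x'))$. Conclude by (3.3) and the continuity of $\kappa$. □

Proposition 3.2 shows that $\kappa\ge\mu>0$ almost everywhere. This gives the rate $\sigma^4/N$ for almost every signal.

## 5 Open questions

Our constants depend on $L$. The zeros of a long random polynomial cluster near the unit circle, so near-degenerate factors should become common as $L$ grows. It would be interesting to know whether a fifth power of $\sigma$ then describes a typical signal, over some range of noise levels.

The lower bounds, and the adaptation to unknown $\sigma$ and $\lambda$, use the geometric gap law. We do not know the average rate when the gap law is also unknown. Finally, (3.2) is nonconvex, and we have not studied the cost of finding its global minimizer.

## 6 Connection with the cryo–EM problem

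The targets in cryo–EM are images. For these, the second-order system is overdetermined, and it determines almost every image up to sign and reflection [15]. We show that this redundancy removes the term $\sigma^5\log(e+\sigma)/N$.

Consider (2.1) on a square of $N$ pixels, with $x$ uniform on the shell $1\le\|x\|\le2$ in $\mathbb R^{L\times L}$. There are $M\ge\rho_0N$ occurrences at arbitrary fixed positions, where $\rho_0>0$. Any two positions differ by at least $2L-1$ in the maximum norm, and the occurrences stay $2L$ pixels away from the boundary. The distance $d$ now minimizes over planar shifts.

**Theorem 6.1.** *Let $L\ge10$ and $\sigma\ge1$, and suppose that $\sigma$ and $M$ are known. The LS estimator (3.2), with $\hat\sigma=\sigma$, satisfies*
$$\mathbb E\,d(\hat x,x)^2\le C\Big(\frac{\sigma^4}{N}+\Big(\frac{\sigma^6}{N}\Big)^{3/2}\Big),$$
*where $C$ depends only on $L$ and $\rho_0$.*

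*Proof.* See Appendix D. □

This model has neither rotations nor projections, so the theorem does not give a rate for cryo–EM itself.

## A Proof of Proposition 3.4

Let $Z_t$ be the time elapsed since the last one of $s$ at or before $t$, capped at $2L-2$. This is a stationary, irreducible, aperiodic Markov chain, and $(x*s)[t]=x[Z_t]$. Some fixed power of its transition matrix has all entries at least $c$. In particular, it mixes exponentially fast, uniformly in $\lambda$.

Average $y[t]$, $y[t]y[t+\ell]$ and $y[t]y[t+\ell_1]y[t+\ell_2]$ over $1\le t\le N-2L$, for $0\le\ell\le2L$ and $0\le\ell_1,\ell_2<L$. Call the results $m^1,m^2,m^3$.

A centered stationary sequence with exponentially decaying strong mixing coefficients satisfies $\|\sum_{t\le n}X_t\|_{L^q}\le C\sqrt n\,\|X_1\|_{L^{2q}}$ for even $q$, where $C$ depends only on $q$ and the mixing bound [16]. Hence $m^k$ deviates from its mean by $O(\sigma^k/\sqrt N)$ in every $L^q$.

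Put $A=\rho a^2_x$. As in [1], for lags below $L$,
$$\mathbb Em^1=\rho a^1_x,\qquad\mathbb Em^2[\ell]=A[\ell]+\sigma^2\mathbf 1_{\ell=0},$$
$$\mathbb Em^3[\ell_1,\ell_2]=\rho a^3_x[\ell_1,\ell_2]+\sigma^2\rho a^1_x\big(\mathbf 1_{\ell_1=0}+\mathbf 1_{\ell_2=0}+\mathbf 1_{\ell_1=\ell_2}\big).$$
Take $\hat\sigma^2=m^2[0]$. Its mean lies in $[\sigma^2,5\sigma^2]$, so Markov's inequality gives the claim about $\hat\sigma$.

We next recover $\lambda$ and $A[0]$ from the nonzero lags. Set $B[L-1]=0$ and $B[\ell]=\mathbb Em^2[\ell]$ for $L\le\ell\le2L$. Only consecutive occurrences contribute at these lags, so
$$B[\ell]=\lambda\sum_{j\ge0}(1-\lambda)^jA[\ell-2L+1-j].$$
Equivalently,
$$B[\ell]-B[\ell-1]=\lambda G[\ell],\qquad G[\ell]:=A[\ell-2L+1]-B[\ell-1].\tag{A.1}$$
The unknown $A[0]$ appears only in the equation with $\ell=2L-1$.

The remaining values of $G$ cannot all vanish. Indeed, suppose $G[\ell]=0$ for $L\le\ell\le2L-2$. Then $B$ vanishes up to $2L-2$, and $A$ vanishes off the origin. It follows that $B[2L-1]=\lambda A[0]$ and $G[2L]=-\lambda A[0]\ne0$.

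We can therefore solve the equations with $\ell\ne2L-1$ for $\lambda$ by linear least squares, and then solve the omitted equation for $A[0]$. The solution is a smooth function of $(\mathbb Em^2[\ell])_{1\le\ell\le2L}$ near the compact set of possible values, so it is Lipschitz on that set. Extend it to a bounded Lipschitz map on the whole space, with the value of $\lambda$ clipped to $[\lambda_0,1-\lambda_0]$.

Applying this map to $m^2$ gives estimates $\hat\rho\ge c$ and $\hat A[0]$, with errors $O(\sigma^2/\sqrt N)$ in every $L^q$. The difference $m^2[0]-\hat A[0]$ estimates $\sigma^2$ with the same accuracy. Its product with $m^1$ estimates $\sigma^2\rho a^1_x$ with error $O(\sigma^3/\sqrt N)$. Subtract these bias estimates, divide by $\hat\rho$, and fill in the other lags by symmetry. Hölder's inequality completes the proof. □

## B Proof of Proposition 3.2

We reduce $J_x$ to a Sylvester matrix by splitting $x$ into even and odd parts, as in classical stability theory. We then invert that matrix by interpolation. The volume estimate is of Kac–Rice type.

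**Lemma B.1.** *Let $E$ and $O$ range over real polynomials of degrees at most $p\ge1$ and $q\ge0$, with coefficients bounded by $R$. The pairs for which $E$ has a complex root $r$ with*
$$|r|\le1,\qquad|rE'(r)O(r)|\le\delta$$
*occupy volume at most $C_{p,q,R}\,\varphi(\delta)$.*

*Proof.* Fix $E$ and a root $r$. By varying the constant coefficient of $O$, we see that the admissible $O$ occupy volume at most $C\min\{1,\delta/|rE'(r)|\}$. We must sum this over the roots and integrate over $E$.

For a real root, write $E(u)=(u-r)E_1(u)$. The map $(r,E_1)\mapsto E$ has absolute Jacobian $|E_1(r)|=|E'(r)|$. For a nonreal root, write $E(u)=(u-r)(u-\bar r)E_1(u)$. The absolute Jacobian is now
$$4|\operatorname{Im}r|\,|E_1(r)|^2=2|E'(r)|\,|E_1(r)|.$$
Both formulas follow by writing a variation of $E$ as a quotient and a remainder modulo the displayed factor.

In both cases $E_1$ stays in a bounded set, so the Jacobian is at most $C|E'(r)|$. This cancels the factor $|E'(r)|$ in the denominator. By the area formula, the volume is at most
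$$C\int_{-1}^1\min\{1,\delta/|r|\}\,dr+C\iint_{|r|\le1}\min\{1,\delta/|r|\}\,d^2r\le C\varphi(\delta).\qquad\square$$

**Reduction.** Put $n=L-1$, and associate to $x$ the binary form
$$X(a,b)=\sum_ix[i](a+b)^{n-i}(a-b)^i.$$
This is a linear isomorphism under which reversal becomes $b\mapsto-b$. Split $X=X_e+X_o$ into its even and odd parts in $b$, and do the same for the form $V$ of $v$. Then $J_xv$ corresponds to $2(X_eV_e-X_oV_o)$. With $\alpha=a^2$ and $\beta=b^2$, there are two cases.

- If $n$ is even, then $X_e=E(\alpha,\beta)$ and $X_o=ab\,O(\alpha,\beta)$. Put $P=E$ and $Q=\alpha\beta O$.
- If $n$ is odd, then $X_e=aE(\alpha,\beta)$ and $X_o=b\,O(\alpha,\beta)$. Put $P=\alpha E$ and $Q=\beta O$.

In either case, up to fixed linear isomorphisms, $J_x$ is the map
$$(U,W)\mapsto F=PU-QW,\qquad\deg W=\deg P-1.$$

Normalize each projective root of $P$ as $(r,1)$ or $(1,r)$, with $|r|\le1$. Evaluate forms, and the derivative $P'$, in the corresponding variable $r$. Define
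$$D(P,Q)=\min_{r:\,P(r)=0}|P'(r)Q(r)|.$$
At a root of $E$, the quantity being minimized equals $|rE'(r)O(r)|$ in both charts. When $n$ is odd there is one more root, $(0,1)$, where it equals $|E(0,1)O(0,1)|$, a product of two coordinates. Lemma B.1, applied in each chart, therefore gives
$$\operatorname{vol}\{x\in\mathcal X:D(P,Q)\le\delta\}\le C\varphi(\delta).\tag{B.1}$$

**Inversion.** Suppose $D=D(P,Q)>0$, so that the roots of $P$ are simple. Let $P_r$ be $P$ divided by $\alpha-r\beta$ or by $\beta-r\alpha$, according to the chart. This form equals $P'(r)$ at $r$, vanishes at the other roots, and satisfies $\|P_r\|\le C\|P\|$. Since $F(r)=-Q(r)W(r)$, Lagrange interpolation gives
$$W=-\sum_r\frac{F(r)}{P'(r)Q(r)}P_r,\qquad\|W\|\le C\frac{\|P\|\,\|F\|}{D}.$$
For forms of fixed degrees, $\|P\|\|U\|\le C\|PU\|$ by compactness. Using $PU=F+QW$ and $D\le C\|P\|$, we get $\|U\|\le C\|F\|/D$. Hence $\mu(x)\ge cD$, and (B.1) proves the proposition. □

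## C Proof of Proposition 4.1

We expand the log-likelihood increments in powers of $1/\sigma$. The remainder is controlled by cumulants of the conditioned chain, a technique from [17].

Let $Y_t=y[t]/\sigma$, with $y$ drawn from $P_x$, so that $|Y_t|\le2+|\xi[t]|$. For $0\le r\le1$ and $\|w\|\le2$, define
$$h_t(i)=rY_tw[i]-\tfrac12r^2w[i]^2,\qquad\Lambda_n(r,w)=\log\mathbb E_Z\exp\sum_{t=1}^nh_t(Z_t).$$
Here $Z$ is an independent copy of the chain of Appendix A, and $Y$ is held fixed. Put $\psi_n=\Lambda_n-\Lambda_{n-1}$. Under the signal $w$, the conditional density of $Y_n$ given its past, relative to the standard Gaussian, is $\exp\psi_n(1/\sigma,w)$.

Let $\Gamma_n=\psi_n(1/\sigma,x)-\psi_n(1/\sigma,x')$. Then $\mathbb Ee^{-\Gamma_n}=1$ and $|\Gamma_n|\le4|Y_n|+4$. By the chain rule and Cauchy–Schwarz,
$$\mathrm{KL}(P_x\|P_{x'})=\sum_n\mathbb E\big(e^{-\Gamma_n}-1+\Gamma_n\big)\le\sum_n\mathbb E\,\Gamma_n^2e^{|\Gamma_n|}\le C\sum_n\|\Gamma_n\|_{L^4}^2.\tag{C.1}$$

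**The first two orders.** Let $k_w$ be the autocovariance of $w*s$. It is the convolution of $a^2_w$ with the autocovariance of $s$, which is summable. The quadratic Taylor polynomial of $\psi_n$ at $r=0$ is
$$r\rho a^1_wY_n+r^2\Big(Y_n\sum_{t<n}Y_tk_w[n-t]+\tfrac12Y_n^2k_w[0]-\tfrac12\rho a^2_w[0]\Big).$$
Its contribution to $\|\Gamma_n\|_{L^4}$ is therefore at most
$$C\sigma^{-1}|a^1_x-a^1_{x'}|+C\sigma^{-2}\|a^2_x-a^2_{x'}\|.$$

**The remainder.** We claim that, uniformly in $n$, $r$, $w$ and unit directions $v$ for $w$,
$$\|\partial_v\partial_r^3\psi_n(r,w)\|_{L^4}\le C.\tag{C.2}$$
Given this, integrate the Taylor remainder along the segment from $x$ to $x'$. It contributes at most $C\sigma^{-3}\|x-x'\|$ to $\|\Gamma_n\|_{L^4}$, and (C.1) finishes the proof.

To prove (C.2), let $\langle\cdot\rangle_\tau$ denote expectation under the law of $Z$ tilted by $\exp(\sum_{t<n}h_t(Z_t)+\tau h_n(Z_n))$. Then
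$$\psi_n=\int_0^1\langle h_n(Z_n)\rangle_\tau\,d\tau.$$
Differentiating a joint cumulant under this law either differentiates one argument or adds the derivative of the exponent as a new argument. Thus $\partial_v\partial_r^3\langle h_n(Z_n)\rangle_\tau$ is a sum of boundedly many expressions
$$\sum_{t_1,\dots,t_j\le n}\operatorname{cum}_\tau\big(f_0(Z_n),f_1(Z_{t_1}),\dots,f_j(Z_{t_j})\big),\qquad0\le j\le4,\tag{C.3}$$
where an argument at time $t$ is bounded by $C(1+|Y_t|)$.

The tilted process is an inhomogeneous Markov chain. Fix $m$ such that all $m$-step transition probabilities of the original chain are at least $c$. Call a block of $m$ consecutive times *good* if $|\xi[t]|\le1$ throughout it. On a good block, $|h_t|\le8$. The tilted transition probability from $i$ to $i'$ across it is then at least $c\,b(i')/\sum_kb(k)$, where $b(i')>0$ is the conditional expectation, given the final state $i'$, of the exponential weight after the block. This bound does not depend on $i$, so the block contracts total variation by a factor $1-c$.

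Across a gap of length $g$, the joint law of the past and the future is therefore within $(1-c)^S$ of the product of its marginals. Here $S$ counts the good blocks among $\lfloor g/m\rfloor$ disjoint ones. Since $S$ is binomial with a fixed positive success probability, $\|(1-c)^S\|_{L^8}\le C\theta^g$ for some $\theta<1$.

A cumulant is a polynomial in joint moments, and it vanishes when its arguments split into two independent groups. Apply this at the largest gap among $n,t_1,\dots,t_j$, whose length is at least $(n-\min_it_i)/4$. By Hölder's inequality, the corresponding term of (C.3) has $L^4$ norm at most $C\theta^{(n-\min_it_i)/4}$. These bounds are summable, uniformly in $n$. This proves (C.2). □

## D Proof of Theorem 6.1

We may assume $N\ge\sigma^6$. Sum the products of one, two and three data entries over all pixels whose neighborhoods of radius $L-1$ lie in the square. Remove the bias using the known $\sigma$ and the first-order sum, and divide by $M$. Each centered sum splits into boundedly many sums of independent terms. The errors are thus $O(\sigma^k/\sqrt N)$ in every $L^q$, and (3.3) holds.

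Proposition 3.1 also holds for images: apply its differentiation argument to each variable. The new ingredient is the following replacement for Proposition 3.2:
$$\int_{\mathcal X}\mu(x)^{-9/4}\,dx<\infty.\tag{D.1}$$

**Most lines are well conditioned.** Regard images as polynomials $x(z,u)$, with $\tilde x(z,u)=(zu)^{L-1}x(1/z,1/u)$. Fix a set $\mathcal G$ of $L+8$ points in $(0,1)$. For $u\in\mathcal G$, let $D_u=D(P,Q)$ as in Appendix B, where $P=x(\cdot,u)$ and $Q=\tilde x(\cdot,u)$ are homogenized to degree $L-1$. Define $D_z'$ in the same way with the variables exchanged.

Five points of $\mathcal G$ and their reciprocals are ten distinct numbers. Since $L\ge10$, the linear map from $x$ to the five corresponding pairs $(P,Q)$ is onto. These pairs therefore have a bounded joint density with bounded support. As $|P'(r)Q(r)|\ge|rP'(r)Q(r)|$, Lemma B.1 shows that five of the $D_u$ are at most $\delta$ with probability at most $C\varphi(\delta)^5$. The same holds for the $D_z'$.

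Likewise, evaluations at five distinct points of $\mathcal G^2$ are linearly independent functionals of $x$. So five of the values $|x(z,u)|$ are at most $\delta$ with probability at most $C\delta^5$.

Let $D_*$ be the smaller of the fifth smallest $D_u$ and the fifth smallest $D_z'$. Let $H$ be the fifth smallest value of $|x|$ on $\mathcal G^2$. Both are bounded, and their reciprocals belong to $L^{9/2}$. After deleting at most eight rows and four columns, we retain a grid of size at least $L\times L$ on which $D_u\ge D_*$, $D_z'\ge D_*$ and $|x(z,u)|\ge H$.

**Inversion on the grid.** Let $F=x\tilde v+\tilde xv$, and fix a retained $u$. At each root $r$ of $P$, we have $v(r,u)Q(r)=F(r,u)$. There are only $L-1$ roots, so some unit linear form $K$ satisfies $|K(r)|\ge c$ at all of them. The form
$$K\sum_r\frac{F(r,u)}{K(r)P'(r)Q(r)}P_r$$
has norm at most $C\|F\|/D_*$ and agrees with $v(\cdot,u)$ at every root of $P$. Their difference is a scalar multiple of $P$. Hence, for some scalar $\gamma_u$,
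$$\|v(\cdot,u)-\gamma_ux(\cdot,u)\|\le C\|F\|/D_*.$$

The other direction gives scalars $\gamma_z'$. Comparing the two bounds at a grid point yields $|\gamma_u-\gamma_z'|\le C\|F\|/(D_*H)$. Fix one of these scalars and call it $\gamma$. Interpolation on the grid gives
$$\|v-\gamma x\|\le C\|F\|/(D_*H).$$
Finally, $2\gamma a^2_x=J_xv-J_x(v-\gamma x)$ and $a^2_x[0]\ge1$, so $|\gamma|$ obeys the same bound. Thus $\mu(x)\ge cD_*H$, and Cauchy–Schwarz proves (D.1).

**Conclusion.** By Markov's inequality, Proposition 3.2 holds for images with $\min\{1,\delta^{9/4}\}$ in place of $\varphi(\delta)$. So does Corollary 3.3, with two opposite corner pixels playing the role of the end entries. The proof of (4.2), now with $q=6$, gives
$$\mathbb P\big(d(\hat x,x)>t\big)\le C\Big(\varepsilon+\min\Big\{1,\Big(\frac{\varepsilon}{\sigma t}\Big)^{9/4}\Big\}\Big)\min\Big\{1,\frac{\varepsilon^3}{t^3}\Big\}.$$
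Multiplying by $2t$ and integrating bounds the mean squared error by $C(\varepsilon^3+\varepsilon^2/\sigma^2)$, as claimed. □
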